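\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Rank Correlation Coefficient with Minimax Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stepanov compared correlation coefficients by their variances and asked which of them is the best. We solve the worst-case form of this problem over all rank correlation coefficients $T_n$. A bound $n\Var(T_n)\le\sigma^2(ET_n)+o(1)$, uniform over all distributions, can be achieved if and only if $\int_{-1}^1dt/\sigma(t)\le\pi$. In particular, the minimax variance is asymptotically $4/(\pi^2n)$. Every achievable bound is achieved by increasing functions of one new coefficient $\kappa_n$. It is obtained from Kendall's coefficient by replacing the numbers of edges of the concordance and discordance graphs by their treewidths. Its limit $\kappa$ is a measure of concordance, while $E\kappa_2$ is Kendall's $\tau$ and $E\kappa_3$ is Stepanov's $r$. For generic smooth distributions, $\sqrt n(\arcsin\kappa_n-\arcsin\kappa)$ is asymptotically standard normal, which gives a nonparametric counterpart of Fisher's $z$-transformation. We also prove that $\kappa$ is the only measure of concordance with this variance and a sharp bound on the effect of contamination.
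\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a vector $(X,Y)$ whose distribution function $F$ has continuous marginals $H$ and $G$. We write $\cF$ for the class of all such $F$, $\bar F$ for the survival function and $C$ for the copula, that is, the distribution function of $(U,V)=(H(X),G(Y))$. The copulas of perfect positive and negative dependence are $M(u,v)=\min(u,v)$ and $W(u,v)=\max(u+v-1,0)$.

By a \emph{rank correlation coefficient} we mean any sequence of statistics $T_n\in[-1,1]$, $n\ge2$, which depend only on the ranks, equal $1$ when the two rankings agree and equal $-1$ when they are opposite. The classical examples are the Kendall coefficient $\tau_n$ and the Spearman coefficient $\rho_{n,S}$. They estimate
$$
\tau=4EF(X,Y)-1\quad\text{and}\quad\rho_S=12E[H(X)G(Y)]-3 .
$$
Stepanov (2025a, 2025b) introduced
$$
r=6E[F(X,Y)-H(X)G(Y)]\quad\text{and}\quad
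r_n=\frac{12\sum_{j<i}(n-i+j)I(Y_{[j]}\le Y_{[i]})}{n(n-1)(2n-1)}-1,
$$
where $Y_{[i]}$ is the concomitant of the $i$th order statistic of the $X$'s. He asked which coefficient measures dependence best and took the variance as the criterion. In his examples $r_n$ has the smallest variance unless the dependence is strong, and then the order is reversed.

The variance at a single distribution cannot settle the question, because it can be reduced by a change of scale. For instance, $\Var(\tau_n^3)=O(n^{-3})$ under independence. One therefore looks for bounds that hold for every $F$. The basic result of this kind is the inequality of Daniels and Kendall (1947),
\begin{equation}\label{DK}
n\Var(\tau_n)\le2(1-\tau^2).
\end{equation}
For $\rho_{n,S}$, the theory of Hoeffding (1948) gives the asymptotic bound $3(1-\rho_S^2)$. Koike and Hofert (2020) compared the best and worst asymptotic variances of correlations of transformed grades, with the marginals treated as known. In that class the optimum is the coefficient $\beta=4C(\frac12,\frac12)-1$ of Blomqvist (1950), with variance $1-\beta^2$. When the marginals are unknown, its variance contains further terms; see Schmid and Schmidt (2007) and \eqref{blom} below.

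A related difficulty is that the variance of a classical coefficient is not determined by its value. The transformation of Fisher (1921) stabilizes the variance of the Pearson coefficient for normal samples. Its approximate versions for $\tau_n$ and $\rho_{n,S}$, due to Fieller et al.\ (1957), were also derived under normality. In general the variance has to be estimated; see Pohle et al.\ (2025).

In this paper we determine all bounds of the type \eqref{DK} that a rank correlation coefficient can satisfy asymptotically. We construct a coefficient $\kappa_n$ which, after a change of scale, achieves each of them. It satisfies \eqref{DK} asymptotically with the constant $1$ in place of $2$, and no coefficient admits a smaller constant. For generic smooth $F$ its asymptotic variance is exactly $1-\kappa^2$, where $\kappa$ is its limit.

Several tools come from other fields. The description of the treewidth of a permutation graph by lattice paths, Proposition~\ref{P}(a), is essentially the scanline method of Bodlaender et al.\ (1995). We include a proof, based on arguments of Bienstock and Seymour (1991) and Seymour and Thomas (1993). The lower bound in Proposition~\ref{P}(b) was proved for all graphs by Joret and Wood (2012). The coefficient $\kappa$ is a mountain pass value in the sense of Ambrosetti and Rabinowitz (1973), and we use the deformation argument customary in that theory. The use of the Cram\'er--Rao inequality for minimax bounds goes back to Hodges and Lehmann (1951). To our knowledge, neither $\kappa$ nor $\kappa_n$ has been considered as a correlation coefficient before.

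Section~2 contains the definitions, the results and four examples. The proofs are collected in Section~3 (Appendix).

\section{Treewidth Correlation Coefficient, Results and Examples}

We start from the quadrant correlation about a point $(x,y)$,
$$
q_F(x,y)=E\sgn[(X-x)(Y-y)]=2[F(x,y)+\bar F(x,y)]-1 .
$$
For the copula we write simply $q(u,v)=4C(u,v)-2u-2v+1$. Then $\tau=\int q\,dC$, $\rho_S=3\iint q\,du\,dv$ and $\beta=q(\frac12,\frac12)$.

The sample version of $q$ at a fixed point is a mean of signs, so its variance is $(1-q^2)/n$. A rank statistic has to locate the point from the data, and this adds variance. For a smooth copula, the sample version of $\beta$ has the asymptotic variance
\begin{equation}\label{blom}
1-\beta^2+a^2+b^2+2ab\beta,\qquad (a,b)=\tfrac12\nabla q(\tfrac12,\tfrac12).
\end{equation}
This suggests evaluating $q$ at a critical point. We need a way to select a critical value that makes sense for every copula. Since $q=1$ at the corners $(0,0),(1,1)$ and $q=-1$ at the other two corners, we take the height of the pass between the two high corners.

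\medskip
\noindent{\bf Theoretical Coefficient}\ Let $\Gamma$ be the set of continuous curves in $[0,1]^2$ from $(0,0)$ to $(1,1)$, and let $\Delta$ be the set of those from $(0,1)$ to $(1,0)$. We define
$$
\kappa=\kappa(F)=\sup_{\gamma\in\Gamma}\ \min_{z\in\gamma}q(z).
$$

\noindent{\bf Rank Coefficient}\ The \emph{concordance graph} has the observations as vertices, with $i$ and $j$ adjacent if $(X_i-X_j)(Y_i-Y_j)>0$. Its complement is the \emph{discordance graph}. Thus $\tau_n$ is the normalized difference of their numbers of edges.

A tree decomposition of a graph is a family of vertex sets, called bags, indexed by the nodes of a tree. Every edge must lie in some bag, and the bags containing a given vertex must form a non-empty subtree. The \emph{treewidth} is the smallest possible size of the largest bag, minus one. Let $w_n^+$ and $w_n^-$ be the treewidths of the concordance and discordance graphs. We define
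$$
\kappa_n=\frac{w_n^+-w_n^-}{n-1}.
$$
A complete graph has treewidth $n-1$ and an empty graph has treewidth $0$, so $\kappa_n$ is a rank correlation coefficient. By Proposition~\ref{P}(a), it can be computed by dynamic programming in $O(n^2)$ steps. Once the ranks are known, the algorithm of Meister (2010) needs only linear time.

\subsection{Results}

Following Scarsini (1984), a \emph{measure of concordance} is a function $T$ of the copula with the following properties. It is non-decreasing in the pointwise order and continuous under pointwise convergence. It is symmetric in $X$ and $Y$, changes sign when $Y$ is replaced by $-Y$, and satisfies $T(M)=1$. It then vanishes under independence. We write $T(F)$ for its value at the copula of $F$.

\begin{theorem}\label{T1}
The coefficient $\kappa$ is a measure of concordance, and the following statements hold for every $F\in\cF$.
\begin{enumerate}
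\item[(a)] We have $\kappa=\max_{\gamma\in\Gamma}\min_\gamma q=\min_{\delta\in\Delta}\max_\delta q$, and both extrema are attained on monotone curves. Moreover, $|\kappa|=1$ only if $C=M$ or $C=W$.
\item[(b)] We have $E\kappa_2=\tau$, $E\kappa_3=r$ and $\kappa_n\to\kappa$ a.s. Also, $E(\kappa_n-\kappa)^4=O(n^{-2})$ uniformly in $F$.
\item[(c)] The functional $T=\kappa$ satisfies
\begin{equation}\label{cont}
\big|T((1-\eps)F+\eps Q)-(1-\eps)T(F)\big|\le\eps\qquad(F,Q\in\cF,\ 0\le\eps\le1).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{R}
Two distributions at total variation distance $\eps<1$ can be written as $(1-\eps)F+\eps Q$ and $(1-\eps)F+\eps Q'$. Hence \eqref{cont} implies that $T$ is Lipschitz in total variation with constant $2$. No measure of concordance has a smaller constant, because $T(M)-T(W)=2$. Furthermore, $\tau,\rho_S,r,\beta$ and $\kappa$ all equal $2p-1$ at $pM+(1-p)W$. For every coefficient on this scale, \eqref{cont} is an equality when $F$ is such a mixture and $Q$ is $M$ or $W$. So the bound cannot be improved for any $\eps$ or any value of $T(F)$.
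\end{remark}

The next two theorems are the main results. They require no smoothness of $F$.

\begin{theorem}\label{T2}
There is an absolute constant $K$ such that, for all $F\in\cF$ and $n\ge2$,
$$
n\Var(\kappa_n)\le1-\kappa^2+Kn^{-1/4}.
$$
\end{theorem}

\begin{theorem}\label{T3}
Let $\sigma$ be continuous on $[-1,1]$ and positive on $(-1,1)$, and put $J=\int_{-1}^1dt/\sigma(t)$.
\begin{enumerate}
\item[(a)] A rank correlation coefficient satisfying
\begin{equation}\label{env}
n\Var(T_n)\le\sigma^2(ET_n)+o(1)
\end{equation}
uniformly over absolutely continuous $F$ exists if and only if $J\le\pi$. In that case one can take $T_n=g_n(\kappa_n)$ with increasing functions $g_n$, and \eqref{env} holds uniformly over $\cF$.
\item[(b)] With the infimum taken over all rank correlation coefficients,
$$
\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\cF}\ n\Var(T_n)=\frac4{\pi^2}.
$$
The limit is attained by $\zeta_n=\arcsin(\lambda_n\kappa_n)/\arcsin\lambda_n$, where $\lambda_n=1-n^{-1/6}$.
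\item[(c)] If $J=\pi$ and \eqref{env} holds, then no rank statistic of a fixed number of observations has expectation $\lim_nET_n$ for all $F\in\cF$.
\end{enumerate}
\end{theorem}

The choice $\sigma^2(t)=A(1-t^2)$ gives $J=\pi/\sqrt A$. So a bound of the Daniels--Kendall form is possible exactly when $A\ge1$. The minimax coefficient $\zeta_n$ converges to the measure of concordance $\frac2\pi\arcsin\kappa$. Its asymptotic variance is at most $4/\pi^2\approx0.405$ for every distribution, which is less than the value $4/9$ that $\tau_n$ has under independence. Part (c) shows that no optimal bound can be reached by $\tau_n$, $\rho_{n,S}$, $r_n$ or any rank $U$-statistic of fixed degree.

We turn to the limit distribution. We say that $F$ has a \emph{single pass} at $z_0$ if there are $\gamma\in\Gamma$ and $\delta\in\Delta$ such that
$$
q>q(z_0)\ \text{ on }\gamma\setminus\{z_0\},\qquad q<q(z_0)\ \text{ on }\delta\setminus\{z_0\}.
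$$
A point of $(0,1)^2$ is a \emph{median point} if $\partial_1C=\partial_2C=\frac12$ there. Median points are the critical points of $q$. They are also the points where the median regression curve of $V$ on $U$ meets that of $U$ on $V$. Let $\cS$ be the set of copulas with a positive, infinitely differentiable density on the closed square. We give $\cS$ the topology of uniform convergence of the copula and its derivatives up to order two.

\begin{theorem}\label{T4}
\begin{enumerate}
\item[(a)] If $F$ has a single pass, then $|\kappa|<1$, $n\Var(\kappa_n)\to1-\kappa^2$, and
$$
\sqrt n(\kappa_n-\kappa)\stackrel d\to N(0,1-\kappa^2),\qquad
\sqrt n(\arcsin\kappa_n-\arcsin\kappa)\stackrel d\to N(0,1).
$$
\item[(b)] Suppose that $\partial_1C$ exists and is continuous on $(0,1)\times[0,1]$, and $\partial_2C$ on $[0,1]\times(0,1)$. Then there is a median point with $q=\kappa$. If there is only one such point, it is a single pass.
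\item[(c)] The copulas with a single pass contain an open dense subset of $\cS$.
\end{enumerate}
\end{theorem}

The smoothness condition in (b) is that of Segers (2012). Under a single pass, the endpoints $\sin(\arcsin\kappa_n\pm1.96/\sqrt n)$ give an asymptotic $95\%$ confidence interval for $\kappa$, and no variance has to be estimated.

Our last theorem characterizes $\kappa$. A bounded measurable function $\psi$ is an \emph{influence function} of $T$ at $C\in\cS$ if
$$
\lim_{\eps\downarrow0}\frac{T((1-\eps)C+\eps Q)-T(C)}{\eps}=\int\psi\,dQ
$$
for every absolutely continuous distribution $Q$ on the unit square. The corresponding asymptotic variance is $\int\psi^2dC$.

\begin{theorem}\label{T5}
The coefficient $\kappa$ is the only measure of concordance $T$ which satisfies \eqref{cont} and has, at each $C$ in some dense subset of $\cS$, an influence function with $\int\psi^2dC=1-T(C)^2$.
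\end{theorem}

\subsection{Examples}

The first three families are the ones studied in Stepanov (2025b). All their members have a single pass.

\medskip
\noindent{\bf Example~2.1}\ For the Farlie--Gumbel--Morgenstern copula $uv+tuv(1-u)(1-v)$, $|t|\le1$, put $x=2u-1$ and $y=2v-1$. Then
$$
q=xy+\tfrac t4(1-x^2)(1-y^2).
$$
The two diagonals show that the center is a single pass, so $\kappa=t/4$. For $t=0$, Theorem~\ref{T4} says that the treewidth of the inversion graph of a uniform random permutation is asymptotically normal with mean $n/2$ and variance $n/4$.

\medskip
\noindent{\bf Example~2.2}\ For the standard bivariate normal distribution with correlation $t\in(-1,1)$, the median regression lines $y=tx$ and $x=ty$ meet only at the origin. Hence $\kappa=\frac2\pi\arcsin t=\tau$. Here $\kappa_n$ and $\tau_n$ estimate the same number, and at $t=0$ their asymptotic variances are $1$ and $4/9$. Thus the worst-case optimality in Theorem~\ref{T3} does not imply efficiency within a given parametric model.

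\medskip
\noindent{\bf Example~2.3}\ For the Pareto distribution $\bar F(x,y)=(1+x+y)^{-t}$, where $x,y,t>0$, we have
$$
P(Y>y\mid X=x)=\Big(\frac{1+x}{1+x+y}\Big)^{t+1}.
$$
The median regression lines are $y=b(1+x)$ and $x=b(1+y)$ with $b=2^{1/(t+1)}-1<1$. They meet only at $x=y=b/(1-b)$. Evaluating $q_F$ there gives
$$
\kappa=1-2\big(2-2^{1/(t+1)}\big)^{t+1}\qquad(t>0).
$$

\noindent{\bf Example~2.4}\ Let $X$ be uniform on $[0,1]$, and let $Y=a-X$ if $X\le a$ and $Y=X$ otherwise. Let $b$ be the proportion of observations with $X_i\le a$. These observations form a clique of the discordance graph, and the others are isolated. Up to $O(1/n)$,
$$
\rho_{n,S}=1-2b^3,\quad\tau_n=1-2b^2,\quad r_n=1-3b^2+b^3,\quad\kappa_n=1-2b.
$$
The delta method gives the second row of Table~2.1. The first three entries of the first row are known; see Stepanov (2025b). The table shows that the small variance of $r_n$ under independence does not persist.

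\begin{center}
{\em Table~2.1 Limits of $n\Var(T_n)$.}

\vspace*{1ex}
\begin{tabular}{|lccccc|}
\hline
 & $\rho_{n,S}$ & $\tau_n$ & $r_n$ & $\kappa_n$ & $\zeta_n$\\ \hline
Independence & 1 & 0.444 & 0.250 & 1 & 0.405\\ \hline
Example~2.4, $a=3/4$ & 2.136 & 1.688 & 1.483 & 0.750 & 0.405\\ \hline
\end{tabular}
\end{center}

Now take $a=\frac12$ and reverse the upper half as well, so that $Y=\frac32-X$ for $X>\frac12$. The discordance graph consists of two cliques, and $\kappa_n=-|2b-1|+O(1/n)$. Then $\kappa=0$ and $\sqrt n\kappa_n\stackrel d\to-|N(0,1)|$. Hence asymptotic normality, unlike Theorem~\ref{T2}, needs some assumption on $F$.

\medskip
\noindent{\bf Conclusion}\ Judged by variance bounds valid for all distributions, no rank correlation coefficient is asymptotically better than a suitable increasing function of $\kappa_n$. The coefficients $\tau$ and $r$ are the first two terms of the sequence $E\kappa_n$. The limit $\kappa$ of this sequence is a measure of concordance, characterized by its variance and its behavior under contamination.

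\section{Appendix}

We begin with a combinatorial proposition. Fix $n$ observations without ties. Let $A_i$ be the set of the $i$ observations with the smallest $X$, and $B_j$ the set of the $j$ observations with the smallest $Y$. On the grid $\{0,\ldots,n\}^2$ put
$$
d(i,j)=|A_i\,\triangle\,B_j|=i+j-2|A_i\cap B_j|.
$$
A \emph{lattice path} moves by unit horizontal and vertical steps. Each such step changes $d$ by $\pm1$. Since $|A_i\cap B_j|$ has non-negative increments over rectangles,
\begin{equation}\label{sub}
d(z\wedge z')+d(z\vee z')\le d(z)+d(z'),
\end{equation}
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

\begin{proposition}\label{P}
\begin{enumerate}
\item[(a)] The number $w_n^-+1$ is the minimum of $\max d$ over lattice paths from $(0,0)$ to $(n,n)$. The number $w_n^++1$ is the minimum of $\max(n-d)$ over lattice paths from $(0,n)$ to $(n,0)$. Both minima are attained on monotone paths.
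\item[(b)] We have $n-2\le w_n^++w_n^-\le n-1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P}]
(a) Reversing the order of the $Y$'s interchanges the two graphs and replaces $d(i,j)$ by $n-d(i,n-j)$. So it suffices to treat $w_n^-$. Fix an integer $k\ge0$. Call a sequence of grid points \emph{admissible} if $d\le k$ on it and, at each step, the positive parts of the two coordinate increments have sum at most $1$. Every lattice path with $d\le k$ is admissible. We prove that the following are equivalent:
\begin{enumerate}
\item[(i)] an admissible sequence leads from $(0,0)$ to $(n,n)$;
\item[(ii)] an increasing lattice path with $d\le k$ leads from $(0,0)$ to $(n,n)$;
\item[(iii)] $w_n^-+1\le k$.
\end{enumerate}

(i)$\Rightarrow$(ii). Among the sequences $z_0,\ldots,z_N$ in (i) of a fixed length, choose one that minimizes $\sum d(z_l)$ and, subject to this, the sum of all coordinates. Replacing $z_l$ by $z_{l-1}\vee z_l$ preserves the endpoints and the condition on steps. So does replacing $z_{l-1}$ by $z_{l-1}\wedge z_l$. By minimality, $d(z_{l-1}\vee z_l)\ge d(z_l)$. Then \eqref{sub} gives $d(z_{l-1}\wedge z_l)\le d(z_{l-1})$, and minimality forces $z_{l-1}\wedge z_l=z_{l-1}$. After deleting repetitions we obtain an increasing lattice path.

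(ii)$\Rightarrow$(iii). Take the sets $A_i\triangle B_j$ along the path as bags. Each observation belongs to a non-empty run of consecutive bags. If two runs are disjoint, then one observation enters both $A$ and $B$ before the other enters either, so the two are concordant. Hence every discordant pair lies in a bag.

(iii)$\Rightarrow$(i). Let $R$ be the set of points that can be reached from $(0,0)$ by admissible sequences, and suppose that $(n,n)\notin R$. Delete a set $S$ of at most $k$ vertices from the discordance graph. An observation concordant with both members of a discordant pair lies on the same side, south-west or north-east, of both. So the remaining components can be ordered as $D_1,\ldots,D_m$, each lying entirely south-west of the next. For $0\le l\le m$, the set
$$
Z_l=\{(i,j):A_i\setminus S=B_j\setminus S=D_1\cup\ldots\cup D_l\}
$$
is a non-empty rectangle on which $d\le k$. It is therefore contained in $R$ or disjoint from $R$. We have $Z_0\subset R$ and $Z_m\cap R=\emptyset$, and any step from $Z_l$ to $Z_{l-1}$ is admissible. Hence there is exactly one $l$ with $Z_{l-1}\subset R$ and $Z_l\cap R=\emptyset$. Put $\Lambda(S)=D_l$. If $S\subset S'$ and $|S'|\le k$, then each rectangle for $S$ is contained in a rectangle for $S'$. The transition for $S'$ thus occurs between the rectangles containing $Z_{l-1}$ and $Z_l$, and so $\Lambda(S')\subset\Lambda(S)$.

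Take a tree decomposition with bags $S_t$ of size at most $k$. The non-empty connected set $\Lambda(S_t)$ avoids $S_t$, so the bags meeting it lie in one branch of the tree at $t$. Let $t$ point to its neighbor in that branch. A tree has more nodes than edges, so two nodes $t,t'$ point to each other. The connected set $\Lambda(S_t\cap S_{t'})$ contains $\Lambda(S_t)$ and $\Lambda(S_{t'})$ and avoids $S_t\cap S_{t'}$. This is impossible, because $S_t\cap S_{t'}$ separates the bags on the two sides of the edge $tt'$; see Diestel (2010, Lemma~12.3.1).

(b) The two optimal paths in (a) have a common point, which gives $(w_n^-+1)+(w_n^++1)\ge n$. For the upper bound, put $k=w_n^-$ and color a grid point black if $d\le k$ and white otherwise. Allow the steps $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$. By the Hex theorem (Gale (1979)), either a black path joins the left side to the right side, or a white path joins the top to the bottom.

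Since $d(0,j)=j$ and $d(n,j)=n-j$, a black path would extend along the sides to an admissible sequence from $(0,0)$ to $(n,n)$. This would give $w_n^-+1\le k$, which is false. So there is a white path. Since $d(i,n)=n-i$ and $d(i,0)=i$, it extends to a white path from $(0,n)$ to $(n,0)$. Replacing each diagonal step by two unit steps, we obtain a lattice path with $d\ge k$. Hence $w_n^++1\le n-k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
For a bounded function $f$ on the unit square, put
$$
\Phi(f)=\sup_{\gamma\in\Gamma}\inf_\gamma f,\qquad\Psi(f)=\inf_{\delta\in\Delta}\sup_\delta f.
$$
Both functionals are monotone, positively homogeneous and $1$-Lipschitz for the supremum norm $\|\cdot\|$. Every $\gamma\in\Gamma$ meets every $\delta\in\Delta$, so $\Phi\le\Psi$.

After a fixed increasing transformation of both axes, we may assume that all distributions are concentrated on the unit square. For $z=(x,y)$, let $s_z(x',y')=1$ if $I(x'\le x)=I(y'\le y)$, and $s_z(x',y')=-1$ otherwise. Put
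$$
q_n(z)=\frac1n\sum_{l=1}^ns_z(X_l,Y_l)=1-\frac2n\,d(i,j),
$$
where $i=\#\{l:X_l\le x\}$ and $j=\#\{l:Y_l\le y\}$. If $F_n$ is the empirical distribution function, then $\|q_n-q_F\|\le8\|F_n-F\|$. By Kiefer (1961), $P(\sqrt n\|F_n-F\|>x)\le K_0e^{-x^2}$ with an absolute constant $K_0$. Therefore
\begin{equation}\label{kiefer}
\|q_n-q_F\|\to0\ \text{ a.s.},\qquad E\|q_n-q_F\|^4=O(n^{-2})\ \text{ uniformly in }F.
\end{equation}

Map the grid point $(i,j)$ to $(x_i,y_j)$, where $x_0=0$, $x_n=1$, the other $x_i$ are the order statistics $X_{(i)}$, and the $y_j$ are defined in the same way. The optimal paths of Proposition~\ref{P} become monotone polygons in $\Gamma$ and $\Delta$, on which $q_n$ takes only its values at the vertices. Hence
\begin{equation}\label{sand}
1-\frac{2(w_n^-+1)}n\le\Phi(q_n)\le\Psi(q_n)\le\frac{2(w_n^++1)}n-1 .
\end{equation}
By Proposition~\ref{P}(b), the outer terms differ by at most $2/n$. Their mean is $(1-1/n)\kappa_n$. It follows that
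\begin{equation}\label{app}
|\kappa_n-\Phi(q_n)|\le\frac2n,\qquad\Big|\frac{w_n^-}n-\frac{1-\Phi(q_n)}2\Big|\le\frac1n .
\end{equation}
Letting $n\to\infty$, we find that $\kappa_n\to\Phi(q_F)=\Psi(q_F)$ a.s. The samples $(X_l,Y_l)$ and $(H(X_l),G(Y_l))$ have the same ranks a.s., so
\begin{equation}\label{coord}
\kappa(F)=\Phi(q)=\Psi(q)=\Phi(q_F).
\end{equation}

(a) The polygons above, constructed for a sample from $C$, show that $\Phi(q)$ is approached by increasing curves. Parametrized by $u+v$, these curves are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem an optimal one exists. The same argument applies to $\Psi(q)$.

Replacing $Y$ by $-Y$ turns $q(u,v)$ into $-q(u,1-v)$, and hence turns $\kappa$ into $-\Psi(q)=-\kappa$. Symmetry, monotonicity and $\kappa(M)=1$ are clear. Continuity holds because pointwise convergence of copulas is uniform. So $\kappa$ is a measure of concordance. If $\kappa=1$, the inequality $q\le1-2|u-v|$ forces the optimal curve to be the diagonal. Then $C(u,u)=u$ for all $u$, and $C=M$. The case $\kappa=-1$ follows by reflection.

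(b) The moment bound follows from \eqref{kiefer}, \eqref{app} and \eqref{coord}. Clearly $\kappa_2=\tau_2$. A graph on three vertices has treewidth $1$ unless it is empty or complete. So $\kappa_3$ equals $1$ for an increasing triple, $-1$ for a decreasing triple and $0$ otherwise. Conditioning on the middle point, and evaluating all functions at $(X,Y)$, we obtain
$$
E\kappa_3=6E[F\bar F-(H-F)(G-F)]=6E[F-HG]=r.
$$

(c) The quadrant function of the mixture is $(1-\eps)q_F+\eps q_Q$, and $\|q_Q\|\le1$. Now use \eqref{coord}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
All implied constants in this proof are absolute. Take an infinite sequence of observations. Write $w_N=w_N^-$, $m_N=w_N/N$ and $m=(1-\kappa)/2$.

Deleting a vertex cannot increase the treewidth, and a new vertex can be put into every bag. Therefore $w_N-w_{N-1}\in\{0,1\}$. Let $p_N=Ew_N-Ew_{N-1}$. The inequality of Efron and Stein (1981), applied to the symmetric statistic $w_N$, gives
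\begin{equation}\label{ES}
\begin{split}
\Var(w_N)&\le N\,E\Var\big(w_N\mid(X_l,Y_l),\,l<N\big)\\
&\le N\Var(w_N-w_{N-1})=Np_N(1-p_N).
\end{split}
\end{equation}
We show that $p_N$ is close to $m$ on average over a short range of $N$.

Let $L=\lceil\sqrt n\,\rceil$ and $n<N\le n+L$. If $q'$ is the sample quadrant function of the observations $n+1,\ldots,N$, then $q_N-q_n=\frac{N-n}N(q'-q_n)$. By \eqref{kiefer}, $E\|q'-q_n\|^2=O(1/(N-n))$. So \eqref{app} yields
\begin{equation}\label{close}
E(m_N-m_n)^2=O(L/n^2).
\end{equation}
Also, $Em_n=m+O(n^{-1/2})$. Consequently,
$$
\sum_{N=n+1}^{n+L}p_N=(n+L)E(m_{n+L}-m_n)+LEm_n=Lm+O(\sqrt L).
$$
The function $p(1-p)$ is concave and Lipschitz on $[0,1]$. Hence some $N$ in this range satisfies
$$
p_N(1-p_N)\le m(1-m)+O(L^{-1/2}).
$$
For this $N$, by \eqref{ES}, \eqref{close} and the triangle inequality for standard deviations,
$$
\sqrt{n\Var(m_n)}\le\sqrt{p_N(1-p_N)}+O\big(\sqrt{L/n}\big).
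$$
Squaring gives $n\Var(m_n)\le m(1-m)+O(n^{-1/4})$. It remains to note that $\kappa_n=1-2m_n+O(1/n)$ by \eqref{app}, and that $4m(1-m)=1-\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
(a) \emph{Necessity.} Suppose that $n\Var(T_n)\le\sigma^2(ET_n)+\eta_n$ for all absolutely continuous $F$, where $0<\eta_n\to0$. For fixed $n$, adding normal noise with vanishing variance changes the ranks with vanishing probability. So the same inequality holds for all $F\in\cF$.

Let $F^+$ and $F^-$ be any distributions with copulas $M$ and $W$. Generate a sample from $pF^++(1-p)F^-$ by choosing the component of each observation at random, and let $B$ be the number of observations drawn from $F^+$. The function $\mu_n(p)=ET_n$ is a polynomial with $\mu_n(0)=-1$ and $\mu_n(1)=1$. Differentiation and the Cauchy--Schwarz inequality give
\begin{equation}\label{CR}
|\mu_n'(p)|=\frac{|\Cov(T_n,B)|}{p(1-p)}\le\sqrt{\frac{n\Var(T_n)}{p(1-p)}}.
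\end{equation}
Put $\phi_n(t)=\int_{-1}^t(\sigma^2(x)+\eta_n)^{-1/2}dx$. Then
\begin{equation}\label{CR2}
\frac d{dp}\phi_n(\mu_n(p))\le\frac1{\sqrt{p(1-p)}}.
\end{equation}
Integration over $[0,1]$ gives $\phi_n(1)\le\pi$, and Fatou's lemma gives $J\le\pi$.

\emph{Sufficiency.} Let $J\le\pi$. Define an increasing homeomorphism $g$ of $[-1,1]$ by
\begin{equation}\label{g}
\int_{-1}^{g(x)}\frac{dt}{\sigma(t)}=\frac J\pi\Big(\arcsin x+\frac\pi2\Big).
\end{equation}
On $(-1,1)$ it is continuously differentiable, and $0<g'(x)\sqrt{1-x^2}\le\sigma(g(x))$. For $0<\lambda<1$ put $g_\lambda(x)=a_\lambda g(\lambda x)+b_\lambda$, with the constants chosen so that $g_\lambda(\pm1)=\pm1$. Then $a_\lambda\to1$ and $b_\lambda\to0$ as $\lambda\to1$. Since $\lambda^2(1-x^2)\le1-\lambda^2x^2$,
$$
g_\lambda'(x)^2(1-x^2)\le a_\lambda^2\sigma^2(g(\lambda x))\le\sigma^2(g_\lambda(x))+\eta(\lambda)\qquad(|x|\le1),
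$$
where $\eta(\lambda)\to0$ as $\lambda\to1$.

For fixed $\lambda$, the derivative $g_\lambda'$ is uniformly continuous on $[-1,1]$. By the moment bound in Theorem~\ref{T1}(b),
\begin{equation}\label{taylor}
g_\lambda(\kappa_n)=g_\lambda(\kappa)+g_\lambda'(\kappa)(\kappa_n-\kappa)+o(n^{-1/2})
\end{equation}
in mean square, uniformly in $F$. Theorem~\ref{T2} now gives, uniformly in $F$,
$$
n\Var(g_\lambda(\kappa_n))\le\sigma^2(Eg_\lambda(\kappa_n))+\eta(\lambda)+o(1).
$$
Letting $\lambda$ tend to $1$ sufficiently slowly with $n$, we obtain \eqref{env}.

(b) Integration of \eqref{CR} gives $\sup_Fn\Var(T_n)\ge4/\pi^2$ for every $n$ and every $T_n$. For the upper bound take $g_\lambda(x)=\arcsin(\lambda x)/\arcsin\lambda$ with $\lambda=\lambda_n$. Uniformly on $[-1,1]$,
$$
g_\lambda'(x)^2(1-x^2)\le(\arcsin\lambda_n)^{-2},\qquad g_\lambda'(x)^2=O(n^{1/6}),\qquad g_\lambda''(x)=O(n^{1/4}).
$$
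The remainder in \eqref{taylor} is then $O(n^{-3/4})$ in mean square. Theorem~\ref{T2} yields $n\Var(\zeta_n)\le4/\pi^2+o(1)$ uniformly in $F$.

(c) Let $J=\pi$. Then $\phi_n(t)\to\int_{-1}^tdx/\sigma(x)$ uniformly, and $\phi_n(1)\to\pi$. Integrating \eqref{CR2} over $[0,p]$ and over $[p,1]$, we find that $\phi_n(\mu_n(p))\to\arcsin(2p-1)+\pi/2$. Thus $\mu_n(p)\to g(2p-1)$ for any $F^+$ and $F^-$, with $g$ as in \eqref{g}.

Take $F=(M+W)/2$ and consider the central square with side $\eps$. Form $F'$ by reflecting the part of $W$ inside this square onto the main diagonal. Then $F'$ is a mixture of the same kind with $p=(1+\eps)/2$. So the limits of $ET_n$ at $F'$ and at $F$ differ by $g(\eps)-g(0)\sim g'(0)\eps$, where $g'(0)>0$. On the other hand, the reflection changes the ranks of $k$ observations only if two of them fall in the central square. Hence it changes the expectation of a rank statistic of $k$ observations by $O(\eps^2)$.
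\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
(a) We may take $F=C$. The curves $\gamma$ and $\delta$ meet, and they can meet only at $z_0$. So $\kappa=q(z_0)$ by Theorem~\ref{T1}(a), and the strict inequalities on the curves give $|\kappa|<1$.

Let $O$ be a small open disc about $z_0$. Choose $\eta>0$ so that $|q-\kappa|\ge2\eta$ on $(\gamma\cup\delta)\setminus O$. Since $\inf_\gamma(q+f)\le\Phi(q+f)\le\sup_\delta(q+f)$, we have
\begin{equation}\label{had}
|\Phi(q+f)-\kappa-f(z_0)|\le\sup_{z\in O}|f(z)-f(z_0)|\qquad\text{whenever }\|f\|\le\eta.
\end{equation}
Apply this with $f=q_n-q$. The quadrants form a Donsker class and the marginals are uniform, so $\sqrt n(q_n-q)$ is asymptotically equicontinuous on the square; see van der Vaart and Wellner (1996, Chapter~2). Shrinking $O$ and using \eqref{app}, we obtain
$$
\kappa_n=q_n(z_0)+o_p(n^{-1/2}).
$$
Here $q_n(z_0)$ is the mean of $n$ independent signs with expectation $\kappa$. The central limit theorem and the delta method give the two limit laws. The variances converge by the moment bound in Theorem~\ref{T1}(b).

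(b) The copulas $M$ and $W$ do not satisfy the assumption, so $|\kappa|<1$. Since $|\partial_iq|\le2$, the vector field
$$
\xi(u,v)=\big(u(1-u)\,\partial_1q,\ v(1-v)\,\partial_2q\big)
$$
extends continuously to the closed square. On each side, $\xi$ is tangent to the side and the tangential derivative of $q$ is $\pm2$. So $\xi$ vanishes exactly at the corners and the median points.

For $0\le t\le\frac14$, the point $z+t\xi(z)$ lies in the square, and a coordinate in $(0,1)$ remains in $(0,1)$. The derivative $D(z,t)=\frac d{dt}q(z+t\xi(z))$ is jointly continuous, again because the $\partial_iq$ are bounded. Moreover, $D(z,0)>0$ exactly when $\xi(z)\ne0$. Let $t(z)$ be the smaller of $\frac14$ and half the distance from $(z,0)$ to the closed set $\{D\le0\}$. The continuous map $\chi(z)=z+t(z)\xi(z)$ fixes the zeros of $\xi$ and strictly increases $q$ at all other points.

Take $\gamma\in\Gamma$ with $q\ge\kappa$ on $\gamma$. Then $\chi(\gamma)\in\Gamma$, and $q>\kappa$ on $\chi(\gamma)$ except at median points with $q=\kappa$. The corners are not exceptions, because $|q|=1$ there. By the definition of $\kappa$, at least one such median point exists. If it is unique, then $\chi(\gamma)$ is the first curve required for a single pass. Reflection gives the second.

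(c) For $C\in\cS$, the gradient of $q$ does not vanish on the boundary of the square. By standard Morse theory (Milnor (1965, Section~2)), a smooth perturbation supported in the interior, arbitrarily small together with its first two derivatives, makes the critical points non-degenerate and the critical values distinct. This property is open. Such a perturbation preserves the marginals and the positivity of the density. Now apply (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T5}]
Suppose that $C\in\cS$ has a single pass at $z_0$. Formulas \eqref{coord} and \eqref{had}, with $f=\eps(q_Q-q)$, show that $\kappa$ has the influence function $s_{z_0}-\kappa$ at $C$. Its variance is $1-\kappa^2$. By Theorems~\ref{T1} and \ref{T4}(c), $\kappa$ has all the stated properties.

Now let $T$ be any measure of concordance with these properties. We first show that $T$ selects a critical value of $q$.

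\begin{proposition}\label{P2}
Let $F$ have a smooth positive density on the closed unit square. Then either $|T(F)|=1$, or $T(F)=q_F(z)$ at some point $z$ with $\nabla q_F(z)=0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P2}]
The marginal distribution functions are diffeomorphisms of $[0,1]$, so we may take $F=C\in\cS$. The conclusion is preserved under limits in $\cS$. Hence we may assume that $C$ belongs to the dense set in the theorem.

Let $c$ be the density of $C$, and put $s=\psi+T(C)$. By \eqref{cont}, $|\int s\,dQ|\le1$ for all absolutely continuous $Q$, so $|s|\le1$ a.e. The choice $Q=C$ gives $\int\psi\,dC=0$. Hence $\int s\,dC=T(C)$ and $\int s^2dC=1$. It follows that $s=\pm1$ a.e.

If $f$ is bounded and $\iint f=0$, then for small $\eps$ the density $c+\eps f$ is a mixture of $c$ and a fixed density $c+\eps_0f$. Writing $T$ as a function of the density, we get
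\begin{equation}\label{der}
T(c+\eps f)=T(c)+\eps\iint sf+o(\eps)\qquad(\eps\downarrow0).
\end{equation}

We first use monotonicity. Let $\varphi\ge0$ be smooth with compact support in the open square. For small $\eps$, the function $C+\eps\varphi$ is a copula above $C$. So \eqref{der} gives $\iint s\,\partial_1\partial_2\varphi\ge0$. Thus the distributional derivative $\nu=\partial_1\partial_2s$ is a non-negative measure on the open square. For almost every rectangle, its $\nu$-measure is the alternating sum of the four corner values of $s$, and hence is $0$, $2$ or $4$. So $\nu$ has total mass at most $4$, and each point of its support has mass $2$ or $4$. Consequently, for some $N\le2$ and some points $z_l=(u_l,v_l)\in(0,1)^2$, not necessarily distinct,
\begin{equation}\label{form}
s(u,v)=\alpha_1(u)+\alpha_2(v)+2\sum_{l=1}^NI(u>u_l,\ v>v_l)\quad\text{a.e.},
\end{equation}
where $\alpha_1$ and $\alpha_2$ are bounded.

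Next we use the fact that $T$ depends only on the copula. Let $a$ be smooth with compact support in $(0,1)$. For small $\eps$, the vector $(U+\eps a(U),V)$ has copula $C$ and density $c-\eps\,\partial_1(ac)+O(\eps^2)$. By Remark~\ref{R} and \eqref{der}, $\iint s\,\partial_1(ac)=0$. Substituting \eqref{form} and using $\int_0^1c(u,v)\,dv=1$, we obtain
$$
\int_0^1\alpha_1a'\,du=2\sum_{l=1}^Np_l\,a(u_l),\qquad p_l=\int_{v_l}^1c(u_l,v)\,dv\in(0,1).
$$
Hence $\alpha_1(u)=\mathrm{const}-2\sum_lp_lI(u>u_l)$ a.e. The same argument applies to $\alpha_2$, with $p_l'=\int_{u_l}^1c(u,v_l)\,du$. Therefore
$$
s(u,v)=\mathrm{const}+2\sum_{l=1}^N\big(I(u>u_l)-p_l'\big)\big(I(v>v_l)-p_l\big)\quad\text{a.e.}
$$

If $N=0$, then $s$ is constant and $|T(C)|=1$. Let $N\ge1$. Near the bottom of the square, $s$ jumps across the line $u=u_1$ by $-2\sum_{l:u_l=u_1}p_l$. Since $s=\pm1$, this jump equals $-2$. As $p_l<1$, we must have $N=2$, $u_1=u_2$ and $p_1+p_2=1$. In the same way $v_1=v_2$ and $p_1'+p_2'=1$. So $z_1=z_2$ and $p_1=p_1'=\frac12$, which means that $z_1$ is a median point. Finally, $s=\mathrm{const}+s_{z_1}$ a.e., and $|s|=1$ forces the constant to be zero. Thus $T(C)=\int s_{z_1}dC=q(z_1)$.
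\end{proof}

It remains to identify the critical value. Let $C\in\cS$ and $t<\kappa(C)$. By Theorem~\ref{T1}(a), $q>t$ on some increasing curve in $\Gamma$. Approximating this curve, we find a smooth increasing diffeomorphism $\theta$ of $[0,1]$ with $q(u,\theta(u))>t$ for all $u$. Let $F$ be the distribution of $(U,\theta^{-1}(V))$. It has copula $C$, a smooth positive density and a uniform first marginal, and $q_F(u,u)>t$ for all $u$.

Let $Q_j\in\cS$ be the copula whose density is the transition density, at time $1/j$, of Brownian motion reflected in $[0,1]$. Then $Q_j\to M$, and $\partial_1Q_j(u,v)\to I(v>u)$ uniformly outside every neighborhood of the diagonal. Put $F_j=\frac13F+\frac23Q_j$. Two applications of \eqref{cont} give
\begin{equation}\label{two}
\tfrac23T(Q_j)-\tfrac13\le T(F_j)\le\tfrac13T(C)+\tfrac23 .
\end{equation}
Since $T(Q_j)\to1$, we have $T(F_j)\ne-1$ for large $j$. By Proposition~\ref{P2}, either $T(F_j)=1$, or
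$$
T(F_j)=\tfrac13q_F(z_j)+\tfrac23q_{Q_j}(z_j),\quad\text{where}\quad\tfrac13\partial_1F(z_j)+\tfrac23\partial_1Q_j(z_j)=\tfrac12 .
$$
In the second case, $0\le\partial_1F\le1$ implies $\frac14\le\partial_1Q_j(z_j)\le\frac34$. So the points $z_j$ approach the diagonal, and $q_{Q_j}(z_j)\to1$. In both cases we conclude that $\liminf_jT(F_j)\ge\frac13t+\frac23$. By \eqref{two}, $T(C)\ge t$.

Thus $T\ge\kappa$ on $\cS$, and reflection gives $T=\kappa$ on $\cS$. Every copula is a uniform limit of elements of $\cS$, for example of its Bernstein approximations mixed with a vanishing proportion of the independence copula. By continuity, $T=\kappa$ for all copulas.
\end{proof}

\section*{References}
{\small
\begin{description}
\item Ambrosetti, A., Rabinowitz, P.H. (1973).\ Dual variational methods in critical point theory and applications, {\it J. Funct. Anal.}, {\bf 14}, 349--381.
\item Bienstock, D., Seymour, P. (1991).\ Monotonicity in graph searching, {\it J. Algorithms}, {\bf 12}, 239--245.
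\item Blomqvist, N. (1950).\ On a measure of dependence between two random variables, {\it Ann. Math. Statist.}, {\bf 21}, 593--600.
\item Bodlaender, H.L., Kloks, T., Kratsch, D. (1995).\ Treewidth and pathwidth of permutation graphs, {\it SIAM J. Discrete Math.}, {\bf 8}, 606--616.
\item Daniels, H.E., Kendall, M.G. (1947).\ The significance of rank correlations where parental correlation exists, {\it Biometrika}, {\bf 34}, 197--208.
\item Diestel, R. (2010).\ {\it Graph Theory}, Fourth edition, Springer.
\item Efron, B., Stein, C. (1981).\ The jackknife estimate of variance, {\it Ann. Statist.}, {\bf 9}, 586--596.
\item Fieller, E.C., Hartley, H.O., Pearson, E.S. (1957).\ Tests for rank correlation coefficients. I, {\it Biometrika}, {\bf 44}, 470--481.
\item Fisher, R.A. (1921).\ On the ``probable error'' of a coefficient of correlation deduced from a small sample, {\it Metron}, {\bf 1}, 3--32.
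\item Gale, D. (1979).\ The game of Hex and the Brouwer fixed-point theorem, {\it Amer. Math. Monthly}, {\bf 86}, 818--827.
\item Hodges, J.L., Lehmann, E.L. (1951).\ Some applications of the Cram\'er--Rao inequality, {\it Proc. Second Berkeley Symp. Math. Statist. Probab.}, 13--22.
\item Hoeffding, W. (1948).\ A class of statistics with asymptotically normal distribution, {\it Ann. Math. Statist.}, {\bf 19}, 293--325.
\item Joret, G., Wood, D.R. (2012).\ Nordhaus--Gaddum for treewidth, {\it European J. Combin.}, {\bf 33}, 488--490.
\item Kiefer, J. (1961).\ On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm, {\it Pacific J. Math.}, {\bf 11}, 649--660.
\item Koike, T., Hofert, M. (2020).\ Comparison of correlation-based measures of concordance in terms of asymptotic variance, arXiv:2006.13975.
\item Meister, D. (2010).\ Treewidth and minimum fill-in on permutation graphs in linear time, {\it Theoret. Comput. Sci.}, {\bf 411}, 3685--3700.
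\item Milnor, J. (1965).\ {\it Lectures on the h-Cobordism Theorem}, Princeton University Press.
\item Pohle, M.-O., Wermuth, J.-L., Wei\ss, C.H. (2025).\ Asymptotic inference for rank correlations, arXiv:2512.14609.
\item Scarsini, M. (1984).\ On measures of concordance, {\it Stochastica}, {\bf 8}, 201--218.
\item Schmid, F., Schmidt, R. (2007).\ Nonparametric inference on multivariate versions of Blomqvist's beta and related measures of tail dependence, {\it Metrika}, {\bf 66}, 323--354.
\item Segers, J. (2012).\ Asymptotics of empirical copula processes under non-restrictive smoothness assumptions, {\it Bernoulli}, {\bf 18}, 764--782.
\item Seymour, P.D., Thomas, R. (1993).\ Graph searching and a min-max theorem for tree-width, {\it J. Combin. Theory Ser. B}, {\bf 58}, 22--33.
\item Stepanov, A. (2025a).\ Comparison of correlation coefficients, {\it Sankhya A}, {\bf 87}, 191--218.
\item Stepanov, A. (2025b).\ On rank correlation coefficients, arXiv:2506.06056.
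\item van der Vaart, A.W., Wellner, J.A. (1996).\ {\it Weak Convergence and Empirical Processes}, Springer.
\end{description}
}

\end{document}
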